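# Concave impact of meta-orders in the marginally efficient Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the grand-canonical Minority Game, with its usual linear market clearing, produces concave power-law impact when it is close to information efficiency. We consider an order executed at a fixed rate in the stationary state of a large market with Gaussian producers. In the continuum-time game with constant noise, the impact grows as $t^{2/3}$ during execution and relaxes as $t^{-1/3}$ afterwards. These are two-sided bounds, up to constants, for $1\le t\le(1+\chi)^3$, where $\chi$ is the susceptibility. They hold for the threshold choice rule and for a class of smooth rules. The number of speculators need not be tuned: anywhere in the efficient phase, a small trading cost $\epsilon$ makes $\chi$ of order $1/\epsilon$. For logit agents we determine the impact up to constants that are uniform in the learning rate. For the discrete-time game, in the limits of slow learning and then vanishing cost, the impact during execution is asymptotic to an explicit multiple of $\sqrt{t\log t}$. In all cases it remains linear in the trading rate.

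**Keywords:** Minority Game; Market Impact; Meta-order; Square-root Law; Marginal Efficiency.

## 1. Introduction

A large order is normally executed as a long sequence of small trades, called a meta-order. The price change it causes is a concave function of the executed volume, with reported exponents between $0.5$ and $0.8$, and it relaxes after the last trade (Moro et al. 2009, Tóth et al. 2011). A basic question is which behavior of the other traders produces this concavity.

Existing answers use different inputs. Propagator models postulate a decaying kernel (Bouchaud et al. 2004). Latent liquidity models derive a square root from diffusing reservation prices (Tóth et al. 2011, Donier et al. 2015). Other theories impose efficiency or diffusivity on prices (Farmer et al. 2013, Jusselin and Rosenbaum 2020, Bonart 2026), or let a market maker infer the presence of the order (Saddier and Marsili 2024). Bouchaud et al. (2026) argue that several of these require the market to detect individual meta-orders, which is hard to justify.

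The Minority Game (MG) of Challet and Zhang (1997) allows one to ask whether adaptation alone is enough, since its agents only record the past profits of fixed strategies. Barato et al. (2011) introduced a meta-order in this model. By the replica method and linear response they obtained a permanent impact proportional to $1/(1+\chi)$, where $\chi$ is the susceptibility. They left the relaxation kernel undetermined. They also found an impact linear in the order size, regarded this as a shortcoming, and traced it to the linear market clearing rule.

We keep that rule and determine the kernel up to constants. The outcome depends on how close the market is to efficiency, in the spirit of the marginally efficient markets of Zhang (1999). For a large stationary market and a fixed trading rate, we prove the following.

*i)* In the continuum-time game the impact grows as $t^{2/3}$ and relaxes as $t^{-1/3}$, up to times of order $(1+\chi)^3$. It is linear beyond that time.

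*ii)* The concave window is long near the critical point. It is also long throughout the efficient phase if speculators face a small cost $\epsilon$, its length being of order $\epsilon^{-3}$.

*iii)* Slowly learning logit agents produce an earlier window with a square-root law, corrected by a logarithm. In the slow-learning limit we obtain this law, with its constant, for the discrete-time game.

No power law is put into the model, and no agent tries to detect the order. To our knowledge these impact laws are new even at a heuristic level.

The continuum description and its product stationary measure are due to Marsili and Challet (2001). The cost $\epsilon$, the replica solution with this cost and the critical line at $\epsilon=0$ are due to Challet and Marsili (2003). Gapless Marchenko–Pastur spectra are known in other marginal systems (e.g. Altieri and Franz 2019), and would by themselves suggest the exponent $1/2$. The exponent $2/3$ comes from the nonlinear fluctuations of the scores, which we control with variational bounds on the resolvent, as in work on anomalous diffusion (Landim et al. 2004).

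Section 2 defines the model, Section 3 states the results and Section 4 discusses their scope. The proofs are in the appendices.

## 2. Grand-canonical Minority Game

### 2.1 Model definition

There are $P$ information patterns and $N=\lfloor n_sP\rfloor$ speculators. The strategies $a_i^\mu=\pm1$ are independent fair signs. As in Appendix A of Barato et al. (2011), the demands $A_p^\mu$ of the producers are independent centered Gaussians of variance $n_pP$.

In round $k$ a pattern $\mu(k)$ is drawn uniformly. Each speculator independently trades ($\phi_i=1$) with probability $\varphi(U_i/P)$, and otherwise abstains ($\phi_i=0$). The scores start at zero, and

$$
\begin{gathered}
A(k)=A_p^{\mu(k)}+\sum_i a_i^{\mu(k)}\phi_i(k),\\
U_i(k+1)=U_i(k)-a_i^{\mu(k)}A(k)-\epsilon_i,\qquad
\log\frac{p(k+1)}{p(k)}=\frac{A(k)}P .
\end{gathered}\tag{1}
$$

The costs $\epsilon_i$ are independent and uniform on $[\epsilon,\epsilon+1/P]$. Their vanishing spread only serves to break ties.

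The choice rule $\varphi$ is either the *threshold rule* $\mathbf 1_{y\ge0}$ or a *smooth rule*. By the latter we mean a $C^1$ function increasing from $0$ to $1$, with $\varphi(0)=1/2$ and
$$0<\varphi'(y)\le C_\varphi(1+|y|)^{-3}.$$
An example is the logit rule $\varphi(y)=1/(1+e^{-\Gamma y})$, with learning rate $\Gamma$.

Put $t=k/P$ and $y_i=U_i/P$. Define vectors in $\mathbb R^P$ by
$$a_i=(a_i^\mu)_\mu/\sqrt P,\qquad b=(A_p^\mu)_\mu/\sqrt P,\qquad \mathbf e=(1,\dots,1)/\sqrt P,$$
and let $\mathbf a$ be the matrix with columns $a_i$. Let $\sqrt P X_\mu$ be the excess demand accumulated on pattern $\mu$. Then

$$
y_i=-a_i\cdot X-\epsilon_it,\qquad \log p=\mathbf e\cdot X. \tag{2}
$$

The *continuum-time game* (Marsili and Challet 2001) consists of (2) and

$$
dX=\Big(b+\sum_i a_i\varphi(y_i)\Big)dt+\sigma\,dB, \tag{3}
$$

where $B$ is a standard Brownian motion in $\mathbb R^P$. The constant $\sigma^2$ stands for the volatility $\langle A^2\rangle/P$. We take (3) as a definition and write $\theta=\sigma^2/2$. It has a unique strong solution also for the threshold rule (Veretennikov 1981).

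Brackets denote averages over the dynamics. An overline denotes the average over the disorder $(\mathbf a,b,\epsilon_i)$.

### 2.2 Phase transition and marginal efficiency

The long-run trading frequencies $m_i$ minimize

$$
\mathcal H(m)=\frac1{2P}|b+\mathbf am|^2+\frac1P\sum_i\epsilon_im_i,\qquad m\in[0,1]^N. \tag{4}
$$

Speculators in $S=\{i:0<m_i<1\}$ are called *fickle*, and the others *frozen*.

For a standard Gaussian $Z$, put $M=\min\{1,q(Z-u)_+\}$. The parameters $q>0$, $u\ge0$ and $\delta$ are fixed by

$$
q^2=n_p+n_s\mathbb EM^2,\qquad \delta=1-n_s\mathbb P(0<M<1),\qquad uq\delta=\epsilon. \tag{5}
$$

For $u=0$ these are the saddle-point equations of Barato et al. (2011), with their $\zeta$ equal to $1/q$ and
$$\delta=\frac1{1+\chi}.$$
The critical value $n_s^*$ is the one at which $\delta$ vanishes for $u=0$. It is about $4.15$ when $n_p=1$, and the efficient phase is $n_s>n_s^*$.

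**Standing assumption.** Either $0<\epsilon\le1$, or $\epsilon=0$ and $n_s<n_s^*$. The triple $(n_s,n_p,\sigma)$ lies in a fixed compact subset of $(0,\infty)^3$, on which the positive constants $c,C$ may depend.

**Proposition 1.** *Equations (5) have a unique solution with $\delta>0$. Almost surely the minimizer of (4) is unique and the vectors $a_i$, $i\in S$, are linearly independent. For every bounded continuous $f$ on $(0,1)$, in probability as $P\to\infty$,*

$$
\frac1P\sum_{i\in S}f(m_i)\to\int_0^1f\rho\,dm,\qquad
\rho(m)=\frac{n_s}{q\sqrt{2\pi}}\,e^{-(u+m/q)^2/2}. \tag{6}
$$

*Here $c\le\rho\le C$ and $\int_0^1\rho=1-\delta$. If $n_s>n_s^*$, then $\delta/\epsilon$ has a finite positive limit as $\epsilon\downarrow0$. If $\epsilon=0$, then $\delta/(n_s^*-n_s)$ has a finite positive limit as $n_s\uparrow n_s^*$.*

Thus $\delta P$ is the shortfall of fickle speculators relative to patterns. This count is known to govern the transition (Marsili and Challet 2001, Galla and De Martino 2008). In the efficient phase a small cost freezes the redundant speculators, leaving slightly less than one fickle speculator per pattern.

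The self-consistent volatility of Challet and Marsili (2003) is $\sigma^2=(q\delta)^2+\int m(1-m)\rho\,dm$. It is bounded above and below, so our assumption covers it.

### 2.3 Meta-orders

After a waiting time $t_w$, an extra trader buys $h>0$ units per round for $PT$ rounds. This adds $h$ to $A(k)$ in (1), and adds $h\mathbf e$ to the drift in (3) on $[t_w,t_w+T]$. The stationary impact in the continuum-time game is

$$
\Delta(t)=\lim_{t_w\to\infty}\overline{\big\langle\log p_h(t_w+t)-\log p_0(t_w+t)\big\rangle}. \tag{7}
$$

The average execution cost is $\bar\Delta=T^{-1}\int_0^T\Delta(t)\,dt$.

The limit $P\to\infty$ is taken after (7). We write $f_P\asymp\gamma$ for
$$c\gamma\le\liminf_{P\to\infty}f_P\le\limsup_{P\to\infty}f_P\le C\gamma,$$
with constants independent of $t$, $T$, $h$ and $\epsilon$.

## 3. Results

We first show that linear response is exact in a large market, for every fixed $h$.

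**Proposition 2.** *In the continuum-time game the limit (7) exists. There is a completely monotone function $G_P$, independent of $h$ and $T$, with $G_P(0)=1$ and $G_P(\infty)\to\delta$ as $P\to\infty$, such that*

$$
\Delta(t)=h\int_{(t-T)_+}^tG_P(t')\,dt'+O(P^{-1/2}), \tag{8}
$$

*locally uniformly in $t$, $T$ and $h$.*

The main result determines this propagator.

**Theorem 1 (two-thirds law).** *Consider the continuum-time game with the threshold rule or a fixed smooth rule. With constants that may depend on the rule, for all $t>0$,*

$$
G_P(t)-\delta\asymp\min\big\{1,\ t^{-1/3},\ (\delta t)^{-1/2}\big\}. \tag{9}
$$

*Consequently, for all $t,T>0$,*

$$
\Delta(t)\asymp h\min(t,T)\,\big[(1+t)^{-1/3}+\delta\big]. \tag{10}
$$

For $1\le t\le\delta^{-3}$ the impact is of order $ht^{2/3}$ during execution and $hTt^{-1/3}$ afterwards. By Proposition 1, this window extends to times of order $\epsilon^{-3}$ for every $n_s>n_s^*$. Without costs, it extends to times of order $(n_s^*-n_s)^{-3}$ just below the transition.

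Letting $P\to\infty$ and then $t\to\infty$ in (8) and (9) gives the permanent impact $hT/(1+\chi)$, which is the formula of Barato et al. (2011) in our time units. Their simulations at finite $P$ suggested a relaxation faster than any power. In the infinite continuum-time market, (9) gives a tail $t^{-1/2}$ even away from criticality.

The exponent has a simple heuristic explanation. Put $I(t)=\int_0^tG_P$. By the fluctuation–dissipation relation, a score moves by about $\sqrt{I(t)}$ in time $t$. A speculator with a small frequency $m$ typically has a score at distance $1/m$ from the trading threshold. Those with $m\lesssim I(t)^{-1/2}$ have therefore not yet responded. Since there are no spare speculators, a comparable fraction of the order is not absorbed. Hence $I'\approx\delta+I^{-1/2}$, which gives (9).

For slowly learning agents a further regime appears. Define
$$\ell(x)=\sqrt{\frac{\log(2+x)}{1+x}}.$$

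**Theorem 2 (all learning rates).** *In the continuum-time game with the logit rule, for all $t>0$ and with constants independent of $\Gamma\in(0,\infty)$,*

$$
G_P(t)\asymp\ell(\Gamma t)+(1+t)^{-1/3}+\delta. \tag{11}
$$

Take $\Gamma$ small and $\delta$ much smaller. For $\Gamma^{-1}\ll t\ll(\Gamma^{-1}\log\Gamma^{-1})^3$, the impact during execution is of order $h\sqrt{t\log(\Gamma t)/\Gamma}$. The two-thirds regime and the linear regime follow.

The square-root regime can be solved exactly, without the continuum description.

**Theorem 3 (square-root law).** *Consider the discrete-time game (1) with the logit rule. Let the order start in round $\lfloor Pt_w/\Gamma\rfloor$ and last $\lfloor PT/\Gamma\rfloor$ rounds. Let $\Delta^{\rm d}(t)$ be its mean impact $\lfloor Pt/\Gamma\rfloor$ rounds after the start. Then*

$$
\lim_{P\to\infty}\lim_{t_w\to\infty}\lim_{\Gamma\to0}\Gamma\Delta^{\rm d}(t)=h\big[J_\epsilon(t)-J_\epsilon((t-T)_+)\big], \tag{12}
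$$

*where $J_\epsilon(0)=0$ and $s=\int_0^\infty e^{-zt}dJ_\epsilon(t)$ is the positive solution of*

$$
zs=\delta+\int_0^1\frac{\rho(m)\,dm}{1+s\,m(1-m)}. \tag{13}
$$

*For every $n_s\ge n_s^*$, the limits $J=\lim_{\epsilon\downarrow0}J_\epsilon$ and $\rho_*=\lim_{\epsilon\downarrow0}\rho$ exist, and*

$$
J(t)\sim\sqrt{\tfrac2\pi\big(\rho_*(0)+\rho_*(1)\big)\,t\log t}\qquad(t\to\infty). \tag{14}
$$

In the limit described by (14), the impact at time $xT$ divided by the peak impact tends to $\sqrt x-\sqrt{(x-1)_+}$ as $T\to\infty$. The ratio of execution cost to peak impact tends to $2/3$.

In the regime of Theorem 1 the corresponding ratio is $3/5$, in an averaged sense. Indeed $TI(T)/\int_0^TI$ is the derivative of $\log\int_0^TI$ with respect to $\log T$, and $\int_0^TI\asymp T^{5/3}$ in that regime. So for $2\le T_1\le\delta^{-3}$, as $P\to\infty$,

$$
\frac1{\log T_1}\int_1^{T_1}\frac{\Delta(T)}{\bar\Delta}\,\frac{dT}T=\frac53+O\Big(\frac1{\log T_1}\Big).
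$$

These values can be compared with the empirical range $0.6$–$0.7$ quoted by Barato et al. (2011), and with the value $1/2$ they obtained for long orders.

## 4. Conclusion

Linear market clearing is compatible with concave impact in the MG. Concavity arises when there are barely enough responsive speculators to absorb the available information, and a small cost brings the whole efficient phase to this state. The same number $\delta$ sets the permanent impact and the time $\delta^{-3}$ at which the impact becomes linear.

The results have four limitations.

First, Theorems 1 and 2 concern equation (3). We have not derived it from the discrete game at a finite learning rate, and we have not identified the constants in these two theorems.

Second, the stationary limit precedes the large-market limit, and the case $\epsilon=0$, $n_s\ge n_s^*$ is excluded.

Third, the impact is concave in the volume at a fixed trading rate, but linear in the rate. This is also the behavior of latent liquidity models at low participation. It does not explain the observed insensitivity to the participation rate (Bouchaud et al. 2026).

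Fourth, Appendix B implies that the variance of the price change around its trend is $\sigma^2I(t)$. Prices are therefore subdiffusive in the concave window. It remains open whether agents who also condition on past returns can restore diffusion while preserving concavity.

## Appendix A. The ground state

We prove Proposition 1.

### A.1 The scalar equations

For fixed $u$, the first equation in (5) reads
$$1=n_p/q^2+n_s\mathbb E\min\{1/q,(Z-u)_+\}^2.$$
The right side has negative derivatives in $q$ and in $u$. Hence there is a unique solution $q(u)$, with $q'<0$ and $n_p\le q^2\le n_p+n_s$.

Define $\delta$ by the second equation in (5). Gaussian integration by parts gives
$$\beta(u):=q\delta=q-n_s\mathbb E[ZM].$$
The derivative $\partial_uM$ vanishes outside $\{0<M<1\}$. On that event it is negative and $M/q=Z-u$. Therefore
$$\beta'(u)=n_s\mathbb E[(M/q-Z)\,\partial_uM]=-un_s\mathbb E\,\partial_uM>0\qquad(u>0).$$
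Also $\beta(u)\to\sqrt{n_p}$ as $u\to\infty$, uniformly on our parameter set. So $u\beta(u)=\epsilon$ has a unique solution for $0<\epsilon\le1$, and this solution is bounded. The bounds on $\rho$ follow.

At $u=0$ the same calculation gives
$$\partial_{n_s}\beta(0)=\mathbb EM^2/(2q)-\mathbb E[ZM]<0,$$
because $ZM\ge M^2/q$. Moreover $\beta(0)$ is positive for small $n_s$ and negative for large $n_s$. Thus it has a unique zero $n_s^*$, which is simple. This proves the assertions for $\epsilon=0$.

If $n_s\ge n_s^*$ and $\epsilon\downarrow0$, then $u$ tends to the zero $u_0$ of $\beta$. So $\delta\to0$ and $\rho$ converges uniformly. If $n_s>n_s^*$, then $u_0>0$ and $\delta/\epsilon\to1/(u_0q(u_0))$.

### A.2 Non-degeneracy

The residual $\bar A=b+\mathbf am$ is the same for all minimizers. Put $g_i=a_i\cdot\bar A+\epsilon_i$. Optimality gives $m_i=0$ if $g_i>0$, and $m_i=1$ if $g_i<0$.

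Let $E=\{i:g_i=0\}$. A linear relation among the $a_i$, $i\in E$, forces the same relation among the $\epsilon_i$. Given $\mathbf a$, this has probability zero for each of the finitely many possible sets $E$. Hence these columns are independent and $m$ is unique.

For each possible $E$ and each choice of the remaining $m_i\in\{0,1\}$, the equations $g_E=0$ express $m_E$ as an invertible affine function of $(\epsilon_i)_{i\in E}$. Almost surely no coordinate of this solution equals $0$ or $1$. Thus $E=S$.

### A.3 The frequencies

We use two published comparison results.

*(a) Thrampoulidis et al. (2015).* Let the matrix $\mathsf G$ and the vectors $Z,Z'$ have independent standard Gaussian entries. For compact sets and continuous $f$, put
$$\Phi=\min_w\max_x\,[x^T\mathsf Gw+f(w,x)],$$
$$\Phi'=\min_w\max_x\,[|w|Z'\cdot x-|x|Z\cdot w+f(w,x)].$$
Then $\mathbb P(\Phi<a)\le2\mathbb P(\Phi'\le a)$. If the sets are convex and $f$ is convex–concave, then also $\mathbb P(\Phi>a)\le2\mathbb P(\Phi'\ge a)$.

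*(b) Han and Shen (2023, Theorem 2.3 and Example 2.1 of the arXiv version), applied conditionally on $b$.* Take any sets $\mathcal D_P\subset[0,1]^N$. Let $\Phi_1,\Phi_2$ be the minima of (4) over $\mathcal D_P$ with sign strategies and with standard Gaussian strategies, in either order. For every $\eta>0$,
$$\mathbb P(\Phi_1>a+3\eta)\le\mathbb P(\Phi_2>a+\eta)+o(1).$$

Replacing $\epsilon_i$ by $\epsilon$ changes (4) by $O(1/P)$. For Gaussian strategies, put $w=(\sqrt{n_pP},m)/P$. The quadratic term of (4) is $\max_x[x^T\mathsf Gw-|x|^2/2]$, and with high probability $x$ can be restricted to a fixed large ball. The auxiliary objective in (a) is then, uniformly in $m$ and up to $o(1)$ in probability,

$$
\mathcal L(m)=\frac12\Big(\sqrt{n_p+|m|^2/P}-\frac{Z\cdot m}P\Big)_+^2+\frac\epsilon P\sum_im_i .
$$

From $x_+^2/2\ge\beta x-\beta^2/2$ and $\epsilon=u\beta$ we obtain

$$
\mathcal L(m)\ge\beta\Big[\sqrt{n_p+|m|^2/P}-\frac1P\sum_i(Z_i-u)m_i\Big]-\frac{\beta^2}2 .
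$$

The bracket is strongly convex in $m/\sqrt P$ on the cube, because $n_p>0$. Let $m_i^*=\min\{1,q(Z_i-u)_+\}$. By (5) and the law of large numbers, $m^*$ satisfies the first-order conditions for the bracket up to $o(1)$, and gives equality in the last display up to $o(1)$. Hence

$$
\mathcal L(m^*)\to\mathcal H^*:=\frac{\beta^2}2+\epsilon n_s\mathbb EM,\qquad
\mathcal L(m)\ge\mathcal H^*+c\beta\frac{|m-m^*|^2}P-o(1).
$$

Apply (a) and (b) to the cube, and to the set of $m$ whose empirical law is at Wasserstein-2 distance at least $\eta$ from the law of $M$. It follows that $\min\mathcal H\to\mathcal H^*$, and that the empirical law of the minimizer tends to that of $M$, both in probability. The first convergence also holds in mean, since $0\le\min\mathcal H\le|b|^2/(2P)$.

### A.4 The number of fickle speculators

We use Stein's identity, as is done for the degrees of freedom of the lasso (Zou et al. 2007). Put $\delta_P=1-\overline{|S|}/P$.

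The map $b\mapsto\bar A$ is the gradient of a Moreau envelope, so it is 1-Lipschitz. By A.2 its Jacobian is almost everywhere the projection $\Pi$ onto the orthogonal complement of
$$\mathcal V=\operatorname{span}\{a_i:i\in S\}.$$
Therefore $\overline{b\cdot\bar A}/P=n_p\delta_P$.

Let $E_P(\alpha)$ be the mean minimum of (4) with $b$ replaced by $\alpha b$. It is convex, and $E_P'(1)=n_p\delta_P$. Using $m^*$ as a trial point in the auxiliary problem gives

$$
\limsup_PE_P(\alpha)\le\frac12\Big(\sqrt{\alpha^2n_p+n_s\mathbb EM^2}-n_s\mathbb E[ZM]\Big)_+^2+\epsilon n_s\mathbb EM .
$$

At $\alpha=1$ the right side equals $\lim_PE_P(1)$ and has derivative $n_p\delta$. Difference quotients on both sides of $1$ show that $\delta_P\to\delta$.

By A.3, $|S|/P\ge1-\delta-o(1)$ in probability. Since the means converge, $|S|/P\to1-\delta$ in probability. Together with A.3 this proves (6). ∎

## Appendix B. Stationary state and response

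We prove Proposition 2. In B.1 and B.2 the disorder is fixed, and constants may depend on it.

### B.1 Freezing

Put $Y=X-\bar At$. Then $y_i=-a_i\cdot Y-g_it$ and
$$dY=\sum_ia_i(\varphi(y_i)-m_i)\,dt+\sigma\,dB.$$
All our choice rules satisfy

$$
|\varphi(y)-\mathbf 1_{y\ge0}|\le C/(1+y^2). \tag{B1}
$$

Thus $y(\varphi(y)-m_i)\ge-C$. Optimality gives $g_i(\varphi(y)-m_i)\ge0$. Therefore
$$Y\cdot\sum_ia_i(\varphi(y_i)-m_i)=-\sum_i(y_i+g_it)(\varphi(y_i)-m_i)\le C.$$
Itô's formula and Doob's inequality yield $\langle\sup_{t'\le t}|Y_{t'}|^2\rangle\le C(1+t)$. By Borel–Cantelli along dyadic times, $Y_t/t\to0$ almost surely.

For $i\notin S$ we get $y_i/t\to-g_i\ne0$. By (B1), the force due to these speculators is almost surely integrable in time. The remaining force is

$$
F=\sum_{i\in S}a_i(\varphi(y_i)-m_i)=-\nabla V,\qquad
V=\sum_{i\in S}[\psi(y_i)-m_iy_i],\qquad\psi'=\varphi .
$$

It depends only on the projection $x$ of $Y$ onto $\mathcal V$.

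Since $V$ is convex, two solutions with the same noise and meta-order, whose equations differ by an extra force $f$, satisfy

$$
|Y_t-Y'_t|\le|Y_{t_0}-Y'_{t_0}|+\int_{t_0}^t|f| . \tag{B2}
$$

The same holds for the full equation. In particular the order moves $Y$ by at most $hT$, so it does not affect freezing.

With the force $F$ alone, $x$ is a non-degenerate reversible diffusion with invariant probability $\pi_S\propto e^{-V/\theta}$. Its law converges to $\pi_S$ in total variation. The map $x\mapsto(y_i)_{i\in S}$ is a linear bijection, so under $\pi_S$ these scores are independent, with laws $\pi_{m_i}$, where

$$
\pi_m(dy)\propto e^{-(\psi(y)-my)/\theta}\,dy. \tag{B3}
$$

Start this reduced process at time $t_0$ from the true one and apply (B2). Let $t_w\to\infty$ and then $t_0\to\infty$. Since the drifts are bounded, the limit (7) exists and can be computed in the reduced process started from $\pi_S$. The bound $hT$ justifies averaging over the disorder. We use the reduced process from now on.

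### B.2 The propagator

Without the order, the displacement is $D_t=Y_t-Y_0=x_t-x_0+\sigma\Pi B_t$. Let $v$ run over an orthonormal basis of $\mathcal V$. Let $\nu_v$ be the spectral measure of the centered function $v\cdot x$ for minus the generator, whose Dirichlet form is $\theta\langle|\nabla f|^2\rangle$. Then

$$
\frac{\langle|D_t|^2\rangle}{\sigma^2P}=\int_0^tG,\qquad
G(t)=1-\frac{|S|}P+\frac1{\theta P}\sum_v\int\lambda e^{-\lambda t}\,\nu_v(d\lambda). \tag{B4}
$$

Since $\int\lambda\,d\nu_v=\theta$, we have $G(0)=1$. Define $G_P=\overline G$. It is completely monotone, and $G_P(\infty)=\delta_P$.

Under time reversal $D_t$ is odd and $\int_0^tF$ is even, so they are orthogonal. Since $\sigma B_t=D_t-\int_0^tF$,

$$
\sigma\langle D_t\cdot B_t\rangle=\langle|D_t|^2\rangle. \tag{B5}
$$

### B.3 Linearity in the trading rate

Put $\eta=h/\sigma$ and $t_1=\min(t,T)$. Girsanov's formula gives
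$$\Delta(t)=\overline{\big\langle(\mathbf e\cdot D_t)\exp(\eta\,\mathbf e\cdot B_{t_1}-\eta^2t_1/2)\big\rangle}.$$

Changing the signs of $b_\mu$, $B_\mu$ and row $\mu$ of $\mathbf a$ preserves their joint law. It leaves frequencies and scores unchanged and changes the sign of $D_{t,\mu}$. Averaging over all these sign changes, with $c_\mu=\eta B_{t_1,\mu}/\sqrt P$, gives

$$
\Delta(t)=\overline{\Big\langle\Lambda\sum_\mu\frac{D_{t,\mu}}{\sqrt P}\tanh c_\mu\Big\rangle},\qquad
\Lambda=e^{-\eta^2t_1/2}\prod_\mu\cosh c_\mu .
$$

The variable $\Lambda$ has mean $1$ and second moment $\cosh^P(\eta^2t_1/P)=1+O(1/P)$.

Also $|D_t|\le\|\mathbf a\|\sqrt N\,t+\sigma|B_t|$, and all moments of $\|\mathbf a\|$ are bounded in $P$. So $|D_t|/\sqrt P$ has bounded moments. Cauchy–Schwarz and $|\tanh c-c|\le|c|^3$ now give
$$\Delta(t)=\frac\eta P\overline{\langle D_t\cdot B_{t_1}\rangle}+O(P^{-1/2}).$$

By stationarity and independence of increments,
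$$\langle D_t\cdot(B_t-B_{t_1})\rangle=\langle D_{t-t_1}\cdot B_{t-t_1}\rangle.$$
Equations (B4) and (B5) give (8). ∎

## Appendix C. Variational bounds on the response

Fix the disorder and $z>0$. For weights $w_i\ge0$, put
$$Q[w]=\Big(z+\sum_{i\in S}w_ia_ia_i^T\Big)^{-1}.$$
This matrix decreases with each weight. It preserves $\mathcal V$ and equals $1/z$ on $\mathcal V^\perp$. A hat denotes the Laplace transform, and we set
$$R=P\widehat G(z)-(P-|S|)/z.$$

**Lemma 1.** *For a smooth rule,*

$$
\operatorname{Tr}_{\mathcal V}Q\big[\langle\varphi'(y_i)\rangle\big]\ \le\ R\ \le\ \operatorname{Tr}_{\mathcal V}Q\big[\theta/\operatorname{Var}y_i\big]. \tag{C1}
$$

*If $\omega\ge\varphi'$ is bounded and $\omega^{-1/2}$ is $(8\theta)^{-1/2}$-Lipschitz, then also*

$$
R\ge\tfrac12\big\langle\operatorname{Tr}_{\mathcal V}Q[\omega(y_i)]\big\rangle. \tag{C2}
$$

*For the threshold rule the upper bound in (C1) holds, and (C2) holds with $\omega(y)=8\theta/y^2$.*

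The two sides of (C1) give different exponents. Inequality (C2) closes the gap.

*Proof.* By (B4), $R=\sum_vR_v$, where

$$
R_v=\frac1\theta\int\frac\lambda{\lambda+z}\,d\nu_v
=\inf_f\Big\{\frac1\theta\operatorname{Var}(v\cdot x-f)+\frac1z\langle|\nabla f|^2\rangle\Big\}. \tag{C3}
$$

The second equality follows from the spectral theorem and $\min_\alpha[(1-\alpha)^2+\lambda\alpha^2/z]=\lambda/(\lambda+z)$.

*Upper bound.* Take $f=(v-\sum_i\alpha_ia_i)\cdot x$. By independence of the scores, the expression in braces is
$$\frac1\theta\sum_i\alpha_i^2\operatorname{Var}y_i+\frac1z\Big|v-\sum_i\alpha_ia_i\Big|^2.$$
Its minimum over $\alpha$ is $v^TQ[\theta/\operatorname{Var}y_i]\,v$. This step does not use smoothness.

*A dual bound.* Let $\xi:\mathcal V\to\mathcal V$ be bounded and Lipschitz, and put $\mathsf d\xi=\operatorname{div}\xi+F\cdot\xi/\theta$. Integration by parts gives $\langle\mathsf d\xi\rangle=0$ and
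$$\langle v\cdot\xi\rangle=\langle\nabla f\cdot\xi\rangle-\langle(v\cdot x-f)\,\mathsf d\xi\rangle.$$
Integrating by parts twice, after mollifying $\xi$, gives the standard identity
$$\langle(\mathsf d\xi)^2\rangle=\langle\operatorname{Tr}[(\nabla\xi)^2]\rangle+\theta^{-1}\langle\xi^T\nabla^2V\,\xi\rangle.$$
Young's inequality bounds $2\langle v\cdot\xi\rangle$ by the expression in braces in (C3) plus $z\langle|\xi|^2\rangle+\theta\langle(\mathsf d\xi)^2\rangle$. Hence

$$
R_v\ge2\langle v\cdot\xi\rangle-\langle\xi^T(z+\nabla^2V)\xi\rangle-\theta\langle\operatorname{Tr}[(\nabla\xi)^2]\rangle, \tag{C4}
$$

where $\nabla^2V=\sum_{i\in S}\varphi'(y_i)a_ia_i^T$. Optimizing over constant $\xi$ gives the lower bound in (C1).

*A field that depends on the scores.* Take $\xi=Qv$, with $Q=Q[\omega(y_i)]$. Since $\omega\ge\varphi'$, the first two terms of (C4) add up to at least $\langle v^TQv\rangle$.

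Write $\omega_i=\omega(y_i)$. Almost everywhere,
$$\nabla\xi=\sum_i\omega_i'\,(a_i^TQv)\,Qa_ia_i^T.$$
Define
$$d_i=\omega_i'\omega_i^{-3/2},\qquad
\mathsf A_{ij}=\sqrt{\omega_i\omega_j}\,a_i^TQa_j,\qquad
\mathsf B_{ij}=\sqrt{\omega_i\omega_j}\,a_i^TQ^2a_j.$$
Summing over the basis gives
$$\sum_v\operatorname{Tr}[(\nabla\xi)^2]=\sum_{i,j}d_id_j\,\mathsf B_{ij}\,\mathsf A_{ij}^2.$$

We bound the factors as follows.

- The Lipschitz assumption gives $d_i^2\le1/(2\theta)$.
- Since $0\preceq\mathsf A\preceq1$, we have $\sum_j\mathsf A_{ij}^2\le1$.
- Since $\mathsf B\succeq0$, we have $|\mathsf B_{ij}|\le(\mathsf B_{ii}+\mathsf B_{jj})/2$.

Consequently
$$\theta\sum_v\operatorname{Tr}[(\nabla\xi)^2]\le\tfrac12\operatorname{Tr}\mathsf B
=\tfrac12\operatorname{Tr}_{\mathcal V}(Q-zQ^2)\le\tfrac12\operatorname{Tr}_{\mathcal V}Q,$$
which proves (C2). This estimate resembles the strong self-concordance of the logarithmic barrier (Laddha et al. 2020).

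*The threshold rule.* For the logit rule,
$$\varphi'(y)^{-1/2}=2\Gamma^{-1/2}\cosh(\Gamma y/2)\ge\Gamma^{-1/2}e^{\Gamma|y|/2}.$$
The last function has slope at least $(8\theta)^{-1/2}$ in $|y|$ beyond the point $y_0$ defined below. So an admissible choice is

$$
\omega_\Gamma(y)^{-1/2}=\Gamma^{-1/2}+\frac{(|y|-y_0)_+}{\sqrt{8\theta}},\qquad
y_0=\frac1\Gamma\Big(\log\frac1{2\theta\Gamma}\Big)_+ . \tag{C5}
$$

For large $\Gamma$ we have $\omega_\Gamma\le8\theta/y^2$, so (C2) holds with $8\theta/y^2$.

Now let $\Gamma\to\infty$ at fixed disorder. The invariant laws converge in total variation to that of the threshold rule. The drifts converge boundedly almost everywhere, so by Girsanov's formula the stationary path laws converge in total variation on bounded intervals. Since the drifts are bounded, $\langle|D_t|^2\rangle$ converges. It is at most $\sigma^2Pt$, so $R$ converges too. The trace in (C2) is a bounded function of the scores, so the inequality passes to the limit. ∎

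## Appendix D. The spectrum for dependent weights

The weights in Lemma 1 depend on the strategies. This does not affect the limit, because spectra concentrate at speed $P^2$ while the weights have entropy of order $P$. Related arguments for Hessians appear in Subag (2021) and Asgari et al. (2025).

**Lemma 2.** *Let $w(m,y)\ge0$ be finite and continuous at almost every point of $(0,1)\times\mathbb R$. Under the stationary law, $P^{-1}\operatorname{Tr}Q[w(m_i,y_i)]$ converges in probability and in mean to the positive solution $s$ of*

$$
zs=\delta+\int_0^1\rho(m)\,dm\int\frac{\pi_m(dy)}{1+s\,w(m,y)}. \tag{D1}
$$

*Proof.* For deterministic $w\in[0,L]^N$, put
$$s_P(w)=\frac1P\operatorname{Tr}\Big(z+\sum_{i\le N}w_ia_ia_i^T\Big)^{-1}.$$
Suppose that the measure giving mass $1/P$ to each $w_i$ converges to $\nu$. The Marchenko–Pastur theorem (Silverstein and Bai 1995) states that $s_P(w)$, and hence its mean, tends to the unique positive solution of

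$$
zs+\int\frac{sw}{1+sw}\,\nu(dw)=1. \tag{D2}
$$

Let $\mathsf M$ be the symmetric matrix of size $P+N$ with zero diagonal blocks and off-diagonal block $\mathbf a\operatorname{diag}(\sqrt{w_i})$. Then
$$\operatorname{Tr}(z+\mathsf M^2)^{-1}=2Ps_P(w)+(N-P)/z.$$
The function $1/(z+x^2)$ has an integrable second derivative, so it is a difference of two convex Lipschitz functions. For each such function $f$, the quantity $P^{-1}\operatorname{Tr}f(\mathsf M)$ is convex and $O(1/P)$-Lipschitz in the signs $a_i^\mu$. Talagrand's inequality, as used by Guionnet and Zeitouni (2000), gives
$$\mathbb P\big(|s_P(w)-\overline{s_P(w)}|>\eta\big)\le C'e^{-c'\eta^2P^2},$$
with constants depending on $z$, $L$ and $n_s$.

Moreover $|s_P(w)-s_P(w')|\le n_sz^{-2}\|w-w'\|_\infty$. A union bound over a net with $e^{O(P)}$ points shows that the deviation tends to zero uniformly on $[0,L]^N$. So (D2) also holds for bounded weights that depend arbitrarily on the strategies, provided their empirical measure converges in probability.

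Truncating unbounded weights at $L$ changes $s_P$ by at most $\#\{i:w_i>L\}/(Pz)$, by the rank inequality. The boundedness restriction can therefore be removed.

Finally, give weight zero to the frozen speculators. By (6) and the conditional independence in (B3), the measure giving mass $1/P$ to each $(m_i,y_i)$, $i\in S$, converges to $\rho(m)\,dm\,\pi_m(dy)$. Since $\int\rho=1-\delta$, (D2) becomes (D1). Convergence in mean follows from $s_P\le1/z$. ∎

## Appendix E. The impact exponents

Write $\kappa=m(1-m)$. When using (D1) we put $z=1/t$ and $r=zs$, so that $s=rt$ and $\delta\le r\le1$.

### E.1 Estimates for one speculator

Integration by parts in (B3) gives $\langle(\varphi-m)f\rangle=\theta\langle f'\rangle$. Taking $f=y|y|$ and using (B1), we get
$$\kappa\langle y^2\rangle\le C+2\theta\langle y^2\rangle^{1/2}.$$
Thus, with a constant depending on the rule,

$$
\operatorname{Var}y\le C/\kappa^2. \tag{E1}
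$$

For the logit rule, $\varphi(y)$ has a beta law with parameters $m/(\Gamma\theta)$ and $(1-m)/(\Gamma\theta)$. So $\Gamma y$ is the difference of the logarithms of two independent gamma variables. The logarithm of a gamma variable of shape $\alpha$ has variance $\sum_{j\ge0}(\alpha+j)^{-2}\le\alpha^{-1}+\alpha^{-2}$. Together with Jensen's inequality, this gives

$$
\frac{\operatorname{Var}y}\theta\le\frac1{\Gamma\kappa}+\frac\theta{\kappa^2},\qquad
\langle\varphi'\rangle=\Gamma\langle\varphi(1-\varphi)\rangle\le\Gamma\kappa. \tag{E2}
$$

For every rule, $\langle\varphi\rangle=m$ implies $\pi_m(y>0)\le2m$. Since $\psi$ is nondecreasing, for $m\le1/4$ and $L\ge0$ we have
$$\pi_m(y\le-L)\ge e^{-mL/\theta}\pi_m(y\le0)\ge\tfrac12e^{-mL/\theta}.$$
Therefore, with a constant independent of the rule,

$$
\int_0^1\rho(m)\,\pi_m(|y|\ge L)\,dm\ge\frac c{1+L}. \tag{E3}
$$

### E.2 Inverting the Laplace transform

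**Lemma 3.** *Let $f_P\ge0$ be nonincreasing. Let $\gamma>0$ satisfy $\gamma(Kt)\ge K^{-1/2}\gamma(t)$ for all $K\ge1$. If $t^{-1}\widehat f_P(1/t)\asymp\gamma(t)$, then $f_P(t)\asymp\gamma(t)$.*

*Proof.* The upper bound follows from $tf_P(t)\le\int_0^tf_P\le e\,\widehat f_P(1/t)$. For the lower bound, use
$$\frac1{Kt}\widehat f_P\Big(\frac1{Kt}\Big)\le\frac1{Kt}\int_0^tf_P+f_P(t).$$
It gives $\liminf_Pf_P(t)\ge(cK^{-1/2}-CK^{-1})\gamma(t)$. Choose $K$ to be a large constant. ∎

### E.3 Proof of Theorem 1

Let $\gamma(t)$ be the right side of (9), and put $f_P=G_P-\delta_P$. Then $z\widehat f_P(z)=z\overline R/P$. By Lemma 2 and A.4, the average of $zP^{-1}\operatorname{Tr}_{\mathcal V}Q[w]$ tends to $r-\delta$.

For the upper bound, (C1) and (E1) allow the weights $w=c\kappa^2$. Put $x=r-\delta$. Then (D1) gives
$$x\le C\int_0^1\frac{dm}{1+cs\kappa^2}\le\frac C{\sqrt{1+s}}.$$
Thus $x^2(1+\delta t+xt)\le C$. Each of the three terms is bounded, so $x\le C\gamma(t)$.

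For the lower bound use (C2). For a smooth rule take $\omega=\max(C_\varphi,8\theta)/(1+|y|)^2$, and for the threshold rule take $\omega=8\theta/y^2$. In both cases $s\omega(y)\le1$ when $|y|\ge C\sqrt s$. By (D1) and (E3), the corresponding $x=r-\delta$ satisfies
$$x\ge\frac c{\sqrt{1+s}}.$$
Thus $x^2(1+\delta t+xt)\ge c$. One of the three terms is at least $c/3$, so $x\ge c\gamma(t)$.

Lemma 3 and $\delta_P\to\delta$ prove (9).

Since $(\delta t)^{-1/2}\le t^{-1/3}$ exactly when $t^{-1/3}\le\delta$, we obtain $G_P(t)\asymp\delta+(1+t)^{-1/3}$. The mean of $G_P$ over $[(t-T)_+,t]$ lies between $G_P(t)$ and its mean over $[0,t]$. Equation (8) and the reverse Fatou lemma now give (10). ∎

### E.4 Proof of Theorem 2

By Lemma 3 it suffices to prove (11) with $z\widehat G_P(z)$ in place of $G_P(t)$. Put $x=\Gamma t$ and $\tau=(1+t)^{1/3}$.

*Upper bound.* By (C1) and (E2) we may use $1/w=1/(\Gamma\kappa)+\theta/\kappa^2$. Then
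$$\frac1{1+sw}\le\min\Big\{1,\frac1{s\Gamma\kappa}\Big\}+\min\Big\{1,\frac\theta{s\kappa^2}\Big\},$$
and (D1) gives
$$r\le\delta+C\frac{\log(2+xr)}{1+xr}+\frac C{\sqrt{1+tr}}.$$
One of the three terms is at least $r/3$. Since $r\le1$, the three cases give $r\le3\delta$, $r^2(1+x)\le C\log(2+x)$ and $r^3(1+t)\le C$ respectively. This is the upper bound.

*The terms $\delta$ and $\ell(x)$.* Use the lower bound in (C1) with $w=\Gamma\kappa$, which (E2) allows. Then $r\ge\delta$ and
$$r(1+xr)\ge c\log(2+xr).$$
This first gives $r\ge c(1+x)^{-1/2}$, and hence $\log(2+xr)\ge c\log(2+x)$. Substituting back gives $r\ge c\,\ell(x)$.

*The term $1/\tau$.* By the previous step we may assume $\ell(x)\le1/(2\tau)$, that is, $4\tau^2\log(2+x)\le1+x$. Then $x\ge1$, so
$$2\tau^2\log(2+x)\le x\le\Gamma\tau^3.$$
It follows that $x\ge\tau^2$, and then that $\Gamma\tau\ge\log(2+\tau^2)\ge1$. In particular $1/\Gamma\le\tau$. Thus in (C5)
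$$y_0\le C\Gamma^{-1}\log(2+\Gamma^{-1})\le C\tau.$$

Now use (C2) with $\omega_\Gamma$. We have $s\omega_\Gamma(y)\le1$ for $|y|\ge y_0+\sqrt{8\theta s}$. By (D1) and (E3),
$$r\ge\frac c{\tau+\sqrt{rt}}.$$
Either $r\ge1/\tau$, or $\sqrt{rt}\le\tau$. In both cases $r\ge c/\tau$. ∎

## Appendix F. Slow learning in the discrete-time game

We prove Theorem 3. Fix the disorder, multiply $X$ and $y$ by $\Gamma$, and measure time in units of $P/\Gamma$ rounds.

Each increment is $O(\Gamma)$. Its conditional mean is $\Gamma/P$ times the drift in (3) for the logit rule of rate $1$, including the meta-order. On bounded time intervals the martingale part is $O(\sqrt\Gamma)$ in $L^2$. By Gronwall's lemma the process converges to the solution of (3) with $\sigma=0$.

With the same sequence of patterns, the perturbed and unperturbed demands differ by at most $N+h$ in each round. So the limit commutes with the average over the disorder.

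The freezing argument of B.1 also applies when $\sigma=0$. The function $V$ is strictly convex and coercive on $\mathcal V$, so its gradient flow converges to its minimizer $x^*$, where $\varphi(y_i)=m_i$ for $i\in S$. By (B2), as $t_w\to\infty$ the rescaled impact tends to $\overline{\mathbf e\cdot D_t}$, where
$$\dot D=F(x^*+D)+h\mathbf e\,\mathbf 1_{t<T},\qquad D_0=0.$$

The linearized equation has the solution
$$D_t^0=h\int_{(t-T)_+}^te^{-t'\mathsf K}\mathbf e\,dt',\qquad
\mathsf K=\sum_{i\in S}m_i(1-m_i)\,a_ia_i^T.$$
Since $\varphi''$ is bounded, (B2) gives
$$|D_t-D_t^0|\le C\|\mathbf a\|\int_0^t\Big(\sum_i(a_i\cdot D_{t'}^0)^4\Big)^{1/2}dt'.$$

By the sign symmetry of B.3, in averages over the disorder we may replace $\sqrt P\,\mathbf e$ by independent random signs. Then $\sqrt P\,a_i\cdot D_t^0$ is the scalar product of these signs with a vector of norm at most $ht$. Hence
$$\overline{\sum_i(a_i\cdot D_t^0)^4}\le3N(ht)^4/P^2,$$
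and the mean linearization error is $O(P^{-1/2})$. The same symmetry gives
$$\overline{\mathbf e^Te^{-t\mathsf K}\mathbf e}=P^{-1}\,\overline{\operatorname{Tr}e^{-t\mathsf K}}.$$

The spectral measures of $\mathsf K$ have first moment at most $n_s/4$, so they are tight. By Lemma 2 with $w=m(1-m)$, their Stieltjes transforms converge to the solution of (13). This proves (12).

Let $n_s\ge n_s^*$ and $\epsilon\downarrow0$. By A.1, $\delta\to0$ and $\rho\to\rho_*$ uniformly. The solutions of (13) converge, and by the same tightness so does $J_\epsilon$.

In the limiting equation $s\to\infty$ as $z\downarrow0$. The endpoints dominate the integral, so
$$zs\sim c_*\frac{\log s}s,\qquad c_*=\rho_*(0)+\rho_*(1).$$
Therefore $\log s\sim\frac12\log(1/z)$ and
$$s\sim\sqrt{\frac{c_*\log(1/z)}{2z}}.$$
Karamata's Tauberian theorem (Feller 1971, Section XIII.5) gives
$$J(t)\sim\frac2{\sqrt\pi}\sqrt{\frac{c_*t\log t}2},$$
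which is (14). ∎
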